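# Which i.i.d. weight priors allow exact recovery in the single-layer neural-prior stochastic block model?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural-prior stochastic block model, a network with unknown weights computes the communities from the node features. For one layer of ±1 weights, Duranthon and Zdeborová predicted that every label can be recovered at bounded average degree. We determine exactly which priors have this property. We consider one layer, Gaussian features, a number of nodes $N$ proportional to the dimension, and i.i.d. weights with finite second moment.

Discreteness is not enough, nor is finite entropy. A vanishing error rate is achievable at some finite aspect ratio if and only if the scalar MMSE of the prior decays at least as the inverse square of the signal-to-noise ratio. In that case, at large aspect ratio, a polynomial-time algorithm makes at most $\omega_N\log N$ errors for any $\omega_N\to\infty$. Exact recovery is achievable if and only if, in addition, a discrete slope of the prior has tail $o(u^{-2})$. It is then achievable in polynomial time. Priors on powers of two realize all three regimes.

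## 1 Introduction

In the stochastic block model (SBM), recovering every label requires an average degree of order $\log N$ (Abbe et al., 2016; Mossel et al., 2016). At bounded degree, a positive fraction of the nodes have no neighbor at all.

Duranthon and Zdeborová (2023) proposed a model in which the labels are a function of observed node features. Its single-layer version is called the GLM–SBM. By the cavity method, they found that it has an exact recovery phase at bounded degree for binary weights, and none for Gaussian weights. They also asked which priors make the fully informative fixed point of their state evolution stable. Their answer is a necessary condition, obtained in the dense limit: the prior must not have a twice differentiable density.

In this work we find how far the exact recovery phenomenon extends. We give a necessary and sufficient condition on the i.i.d. weight prior, and we prove it in the sparse model. The priors fall into three classes.

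- In the first class, every estimator mislabels a positive fraction of the nodes on average, at every finite degree and aspect ratio. This class contains bounded discrete priors of finite entropy.
- In the second class, the number of errors is at most essentially logarithmic once the aspect ratio is large. Yet no finite degree and aspect ratio give exact recovery.
- In the third class, exact recovery is possible in polynomial time once the aspect ratio is large.

We also bound the aspect ratio needed for a vanishing error rate, between $K/8$ and $\alpha_0(1+K)$. Here $K$ is an explicit functional of the prior, and $\alpha_0$ depends only on the graph parameters. We do not determine the sharp constant.

## 2 The model

### 2.1 Definition

Let $P_w$ be a fixed law on $\mathbb R$, and let $W\sim P_w$ satisfy $\mathbb EW^2=1$. We take $M\to\infty$ and $N=\lfloor\alpha M\rfloor$. Weights, features and labels are given by
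$$w\sim P_w^{\otimes M},\qquad F_\mu\overset{\rm iid}\sim\mathcal N(0,I_M/M),\qquad s_\mu=\operatorname{sign}(F_\mu\cdot w),\qquad \mu\le N,$$
with $F$ independent of $w$. We disregard the exponentially unlikely event $w=0$.

Given the labels, the graph $G$ has independent edges. Their probability is $c_i/N$ inside a community and $c_o/N$ across, where
$$c_i=c+\lambda\sqrt c,\qquad c_o=c-\lambda\sqrt c,\qquad 0<|\lambda|\le\sqrt c .$$

An estimator $\hat s$ sees $(G,F)$ and knows the parameters. Its number of errors is
$$\mathrm{err}=\min_\pm\#\{\mu:\hat s_\mu\ne\pm s_\mu\}.$$
Recovery is *almost exact* if $\mathbb E\,\mathrm{err}=o(N)$, and *exact* if $\mathbb P(\mathrm{err}=0)\to1$.

We write $p(x)=P_w(\{x\})$ and $P(v)=\prod_lp(v_l)$. The Euclidean norm is $|v|$, and $\bar v=v/|v|$. The letters $Z,Z'$ denote independent standard Gaussians. Logarithms are natural, and "w.h.p." means with probability tending to one.

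### 2.2 Related work

With observed labels and no graph, the model is the teacher–student perceptron. Perfect generalization for binary weights goes back to Gardner and Derrida (1989), Györgyi (1990) and Sompolinsky et al. (1990). Rigorous upper bounds that compare entropy with error were given by Baum and Lyuu (1991) and Haussler et al. (1996).

Barbier et al. (2019) proved the replica formula for this problem for a broad class of priors. Their formula describes quantities of order $N$, so it does not separate zero errors from $o(N)$ errors. Schülke (2016) discusses perfect recovery of quantized signals from one-bit measurements. Ma et al. (2026) study directional recovery from noisy one-bit measurements under general priors. We know of no earlier characterization of the priors that allow exact recovery, even with observed labels.

For noiseless linear measurements the relevant quantity is the information dimension (Wu and Verdú, 2010). It vanishes for every prior of finite entropy, so it cannot separate our three classes. Exact recovery in attributed block models has been characterized when the attributes are generated from the labels (Dreveton et al., 2023), which is the opposite dependence to ours.

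Our proofs borrow several ideas. The lower bounds use the I–MMSE relation of Guo et al. (2005). The algorithm uses localization to a shrinking margin (Balcan et al., 2007; Awasthi et al., 2017) and a rounding step penalized by code length (compare Jalali and Maleki, 2018). Its analysis combines a Kraft-type union bound (Barron and Cover, 1991) with a scale-by-scale contraction, as in the study of binary iterative hard thresholding by Matsumoto and Mazumdar (2022).

## 3 Recovery at finite degree

### 3.1 Two properties of the prior

**Decay of the MMSE.** Define
$$\mathrm{mmse}(t)=\mathbb E\big(W-\mathbb E[W\mid\sqrt t\,W+Z]\big)^2,\qquad K=\sup_{t>0}\,t\sqrt{\mathrm{mmse}(t)}\in[0,\infty].$$
If $K<\infty$, the prior is discrete (Lemma 5).

The following heuristic explains $K$; the proofs do not use it. When $w$ is known up to an angle $\epsilon$, the data act on each weight like a Gaussian channel with $t\asymp\alpha/\epsilon$. This scaling appears in Appendix D of Duranthon and Zdeborová (2023). The new error is $\sqrt{\mathrm{mmse}(t)}$, which is below $\epsilon$ at every scale when $\alpha\gtrsim K$.

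**The slope.** For an atom $x$ of a discrete prior, set
$$\sigma(x)=\max\left\{\frac{1+\log(p(y)/p(x))}{|x-y|}\;:\;y\ne x,\ p(y)\ge p(x)\right\},$$
with $\max\emptyset=0$. The slope is large when a heavier atom lies nearby. The *slope condition* is
$$\lim_{u\to\infty}u^2\,\mathbb P(\sigma(W)>u)=0.\tag{S}$$

### 3.2 Main results

Put $\alpha_0=C_0\max(c,1)/\lambda^2$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Fix $P_w,\alpha,c,\lambda$ as in Section 2.1.*

*(a) If $P_w$ is not a point mass, every estimator satisfies*
$$\liminf_{M\to\infty}\frac{\mathbb E\,\mathrm{err}}N\ \ge\ \frac{e^{-2c}}{8\pi}\,\Delta(\alpha),\qquad \Delta(\alpha)=\sup_{t>0}\left[\frac{\mathrm{mmse}(2t)}{\sqrt{\mathrm{mmse}(t)}}-\frac{2\alpha}t\right].$$
*Moreover, $\Delta(\alpha)>0$ whenever $\alpha<K/8$.*

*(b) Let $\alpha\ge\alpha_0(1+K)$. For every $\omega_N\to\infty$, a polynomial-time algorithm has $\mathrm{err}\le\omega_N\log N$ w.h.p. If (S) also holds, a polynomial-time algorithm achieves exact recovery.*

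*(c) If $K<\infty$ and (S) fails, every estimator has $\limsup_M\mathbb P(\mathrm{err}>0)>0$.*

Running time is counted in real arithmetic operations, plus one eigenvector computation. The algorithm is given the atoms of mass at least $M^{-4}$, together with their masses.

**Corollary 2.** *Fix $c$ and $\lambda\neq0$. Almost exact recovery is possible at some finite $\alpha$ if and only if $K<\infty$. Exact recovery is possible at some finite $\alpha$ if and only if $K<\infty$ and (S) holds.*

Neither condition implies the other, even among discrete priors (Appendix F). For priors with $1\le K<\infty$, Theorem 1 also limits the width of any hard phase for almost exact recovery. The statistical and polynomial-time thresholds in $\alpha$ differ by a factor of at most $16\alpha_0$, whatever the prior.

Below $K/8$, the features do not even lower the logarithmic threshold of the plain SBM.

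**Theorem 3.** *Let $\alpha<K/8$. Take $c_i=a\log N$ and $c_o=b\log N$, with $a,b>0$ and $(\sqrt a-\sqrt b)^2<2$. Then every estimator has $\liminf_M\mathbb P(\mathrm{err}>0)>0$.*

### 3.3 An example: weights that are powers of two

For $\beta>0$, give the atoms $\pm a2^{-k}$, $k\ge0$, masses proportional to $2^{-\beta k}$. The constant $a$ normalizes the second moment. All these priors are bounded, discrete and of finite entropy, so all pass the necessary condition of Duranthon and Zdeborová.

For fixed $c,\lambda$ and large $\alpha$, Appendix F shows the following.

| Prior | Optimal number of errors | Exact recovery |
|---|---|---|
| $\beta<2$ | of order $N\alpha^{-(2+\beta)/(2-\beta)}$ in expectation | impossible at every $\alpha$ |
| $\beta=2$ | at most $\omega_N\log N$ w.h.p. | impossible at every $\alpha$ |
| $\beta>2$ | zero w.h.p. | possible |

All the upper bounds are attained in polynomial time. The constants in the first row depend on $\beta,c,\lambda$. Every learning-curve exponent larger than one occurs there.

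## 4 The algorithm

The algorithm has three parameters: a number $\kappa\ge1$, a finite set $S$ of atoms, and a final precision $T$. Set
$$\theta=\lambda/\sqrt c,\qquad \epsilon_k=10^{-4}\,2^{-k},\qquad t_k=\kappa/\epsilon_k .$$
We call $\{t_k:t_k\le T\}$ the *grid*. The rounding map
$$\Pi_t(\tilde v)=\arg\min_{v\in S^M}\big\{2t|v-\tilde v|^2-\log P(v)\big\}$$
is computed one coordinate at a time.

1. **Pairs.** Keep each edge with probability $\min(1,1/c)$. Let $(\mu_i,\nu_i)$, $i\le n$, be the components with exactly two nodes. Put $X_i=\sqrt MF_{\mu_i}$ and $X_i'=\sqrt MF_{\nu_i}$.

2. **Initialization.** Let $u_0$ be a top unit eigenvector, with a random sign, of
$$\Sigma=\frac{\pi}{4\theta n}\sum_i\big(X_iX_i'^{\top}+X_i'X_i^{\top}\big).$$
If $P_w$ is not symmetric, correct the sign by the test of Appendix D.1. Set $v^0=\Pi_{t_0}(\sqrt M u_0)$.

3. **Refinement.** For each $k\ge1$ with $t_k\le T$, write $v=v^{k-1}$ and set $v^k=\Pi_{t_k}(\tilde v)$, where
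$$\tilde v=R\Big(\bar v+\frac{\sqrt{\pi/2}}{\theta n}\sum_i\operatorname{sign}(v\cdot X_i')\,\mathbf 1\{|\bar v\cdot X_i|\le20\epsilon_k\}\,(I-\bar v\bar v^{\top})X_i\Big).\tag1$$
Here $R=\sqrt M$ for $k\le k_1$, and $R=|v|$ afterwards. The constant $k_1$ is fixed in Appendix D.2.

4. **Output.** With $v$ the last iterate, return $\hat s_\mu=\operatorname{sign}(F_\mu\cdot v)$.

The analysis depends on the weights through the quantity
$$\ell^S_t(x)=\log\sum_{y\in S}\frac{p(y)}{p(x)}\,e^{-t(x-y)^2/2},$$
which is nonnegative for $x\in S$. We write $\ell_t$ when $S$ is the set of all atoms.

**Proposition 4.** *Fix $\kappa\ge1$ and $\alpha\ge\alpha_0\kappa$. Let $t_0\le T=o(M)$, and let $S=S_M$ be symmetric if $P_w$ is. Suppose that w.h.p.*
$$w\in S^M\quad\text{and}\quad\sum_l\ell_t^S(w_l)\le\kappa^2M/t\ \text{ for every $t$ in the grid.}\tag2$$
*Then w.h.p. $\min_\pm|v\mp w|\le4\kappa\sqrt M/T$ and $\mathrm{err}\le16\kappa N/T$.*

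## 5 Conclusions

For i.i.d. weights, exact recovery at finite degree in the GLM–SBM is decided by two scalar properties of the prior. The decay of the MMSE controls changes of many weights at once. The slope condition controls changes of a single weight, which are invisible at the scale of the free entropy per node.

We leave open the sharp threshold in $\alpha$ for a general prior, and the classification for deeper networks.

## Appendix A. Two scalar lemmas

**Lemma 5.** *If $\int_0^\infty\mathrm{mmse}<\infty$, then $P_w$ is discrete and $\mathbb E\,\ell_t(W)\le\frac12\int_t^\infty\mathrm{mmse}$. If $K<\infty$, then:*

1. *$\mathbb E\,\ell_t(W)\le K^2/(2t)$.*
2. *The set $S_t=\{x:\ell_t(x)<0.4\}$ is $t^{-1/2}$-separated, and $P_w(S_t^c)\le2K^2/t$.*
3. *$\mathbb P(p(W)<M^{-4})=O(M^{-2})$.*

*Proof.* Let $Y_t=\sqrt tW+Z$. The I–MMSE relation (Guo et al., 2005) states that $I(W;Y_t)=\frac12\int_0^t\mathrm{mmse}$ when $\mathbb EW^2<\infty$. By lower semicontinuity and data processing, $I(W;Y_t)\to I(W;W)$ as $t\to\infty$. This limit is $H(W)$ for a discrete law and is infinite otherwise. So $P_w$ is discrete, and
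$$\frac12\int_t^\infty\mathrm{mmse}=H(W\mid Y_t)=\mathbb E\log\sum_y\frac{p(y)}{p(W)}e^{-t(y-W)^2/2+\sqrt tZ(y-W)}.$$
The logarithm is convex in $Z$. By Jensen's inequality the right side is at least $\mathbb E\,\ell_t(W)$. Item 1 follows from $\mathrm{mmse}(t)\le\min(1,K^2/t^2)$.

If two atoms are within $t^{-1/2}$, the lighter one has $\ell_t\ge\log(1+e^{-1/2})>0.4$. With Markov's inequality this gives item 2.

For item 3, note that $S_{M^2}\cap[-M,M]$ has at most $2M^2+1$ points and has mass $1-O(M^{-2})$. ∎

**Lemma 6.** *Let $0<\epsilon<1$, and let $\phi\in[0,\arcsin\epsilon]$ be independent of $Z,Z'$. Then $H(\operatorname{sign}(Z\cos\phi+Z'\sin\phi)\mid Z)\le\epsilon$.*

*Proof.* Let $\Phi$ be the Gaussian distribution function and $r=\sqrt{1-\epsilon^2}/\epsilon$. Given $Z$, the sign differs from $\operatorname{sign}Z$ with probability at most $\Phi(-r|Z|)$.

The binary entropy satisfies $h(q)\le2\log2\,\sqrt{q(1-q)}$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $4\Phi(z)\Phi(-z)\le e^{-z^2/2}$. The entropy is therefore at most
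$$\log2\cdot\mathbb Ee^{-r^2Z^2/4}=\frac{\sqrt2\,\log2\cdot\epsilon}{\sqrt{1+\epsilon^2}}\le\epsilon.\qquad∎$$

## Appendix B. A positive fraction of errors

Let $\mathcal E_N$ be the Bayes error for predicting the label of a fresh feature vector from $\mathcal D=(F_\mu,s_\mu)_{\mu\le N}$.

**Lemma 7.** *If $P_w$ is not a point mass, then $\liminf\mathcal E_N\ge\Delta(\alpha)/(4\pi)$.*

*Proof.* Draw $w'$ from the posterior given $\mathcal D$. The vectors $w$ and $w'$ disagree on a fresh point with probability $\mathbb E\angle(w,w')/\pi$, and this is at most $2\mathcal E_N$. Both norms are $\sqrt M(1+o(1))$ in $L^2$. Hence
$$\mathbb E|w-w'|\le(2\pi\mathcal E_N+o(1))\sqrt M.$$

Fix $t$ and put $\epsilon=\sqrt{\mathrm{mmse}(t)}\in(0,1)$. Let $Y,Y'$ be two observations of $\sqrt t\,w$ in independent standard Gaussian noise, and let $m=\mathbb E[w\mid Y]$. The I–MMSE relation and the chain rule give
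$$\frac{Mt}2\,\mathrm{mmse}(2t)\le I(w;Y'\mid Y)\le I(w;\mathcal D\mid Y)+I(w;Y'\mid Y,\mathcal D).\tag3$$

The first term on the right is at most $N\,H(s_1\mid m\cdot F_1)$. Given $(w,Y)$, the pair $(m\cdot F_1,(w-m)\cdot F_1)$ is centered Gaussian. Its covariance tends in probability to $\operatorname{diag}(1-\epsilon^2,\epsilon^2)$, so its law converges in total variation. The conditional entropy of a bit is continuous in total variation. By Lemma 6, the first term is at most $N(\epsilon+o(1))$.

For the second term, let $\hat w$ be the projection of $w'$ onto the ball $B(m,\epsilon\sqrt M)$. Then
$$|\hat w-w|\le\min\big(|w'-w|,\,2\epsilon\sqrt M\big)+\operatorname{dist}\big(w,B(m,\epsilon\sqrt M)\big).$$
The last distance is $o(\sqrt M)$ in $L^2$, by the law of large numbers. The Gaussian capacity bound now gives
$$I(w;Y'\mid Y,\mathcal D)\le\frac t2\,\mathbb E|\hat w-w|^2\le\frac{Mt}2\big(4\pi\epsilon\,\mathcal E_N+o(1)\big).$$
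Insert both bounds in (3) and divide by $Mt\epsilon/2$. ∎

**A coupling.** Let $G_0$ be an Erdős–Rényi graph with edge probability $2c/N$, independent of $(w,F)$. Obtain $G$ by keeping each edge with probability $c_i/(2c)$ or $c_o/(2c)$, according to the labels. Let $\mathcal I$ be the set of isolated nodes of $G_0$. Then $|\mathcal I|/N\to e^{-2c}$ in probability, and the construction of $G$ uses no label in $\mathcal I$.

**Proof of Theorem 1(a).** Fix $\mu\ne\nu$. On the event $\mu\in\mathcal I$, the product $\hat s_\mu\hat s_\nu s_\nu$ is a randomized prediction of $s_\mu$ from $F_\mu$ and $N-1$ labelled samples. Hence
$$\mathbb P(\hat s_\mu\hat s_\nu\ne s_\mu s_\nu)\ge(e^{-2c}-o(1))\,\mathcal E_N.$$
The number of ordered pairs with a wrong product is $2\,\mathrm{err}\,(N-\mathrm{err})\le2(N-1)\,\mathrm{err}$. Summing over pairs and applying Lemma 7 proves the bound.

Suppose now that $\Delta(\alpha)\le0$, and put $f(t)=t\sqrt{\mathrm{mmse}(t)}$. Then $f(2t)^2\le8\alpha f(t)$ for every $t$. Also $f(t)\le t\le8\alpha$ on $(0,8\alpha]$. Induction over doublings gives $K\le8\alpha$. ∎

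**Proof of Theorem 3.** Let $s^\mu$ be $s$ with label $\mu$ flipped, and let
$$\mathcal T=\{\mu:\mathbb P(s^\mu\mid F)\ge\mathbb P(s\mid F)\}.$$
The Bayes prediction of $s_\mu$ from $F$ and the other labels errs only if $\mu\in\mathcal T$. Since $\Delta(\alpha)>0$, Lemma 7 gives a constant $\gamma>0$ with $\mathbb P(|\mathcal T|\ge\gamma N)\ge\gamma$ for large $M$.

Condition on $(F,s)$ with this property and with $|\sum_\mu s_\mu|\le N^{2/3}$. Pick $\eta>0$ with $(\sqrt a-\sqrt b)^2/2<1-\eta$. Pick $\mathcal T'\subset\mathcal T$ of size $\lceil N^{1-\eta}\rceil$.

For $\mu\in\mathcal T'$, consider the event that $\mu$ has exactly $\lfloor\frac12\sqrt{ab}\log N\rfloor$ neighbors outside $\mathcal T'$ in each community. These events are independent. By Stirling's formula, each has probability $N^{-(\sqrt a-\sqrt b)^2/2+o(1)}$. So w.h.p. one occurs, and the first node $\mu$ for which it occurs has no neighbor in $\mathcal T'$.

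Flipping this node changes the likelihood of $G$ by a factor $1+o(1)$. Thus, with probability at least $\gamma-o(1)$, some $s^\mu$ has at least half the posterior mass of $s$. Call this event $B$.

Given the data, let $q$ be the posterior mass outside $\{\pm\hat s\}$. If $s\in\{\pm\hat s\}$ and $B$ holds, then $s$ has posterior mass at most $2q$. Therefore $\mathbb P(B)\le5\,\mathbb Eq=5\,\mathbb P(\mathrm{err}>0)$. ∎

## Appendix C. Necessity of the slope condition

We prove Theorem 1(c). Assume that $K<\infty$ and that exact recovery holds. We derive (S).

### C.1 Exact recovery determines the direction

In the coupling of Appendix B, let $\mathcal D'$ consist of $G_0$, $G$, the samples $(F_\mu,s_\mu)_{\mu\notin\mathcal I}$ and the randomness of the estimator. Draw $w'$ from the posterior given $\mathcal D'$.

Given $\mathcal I$, the features $F_{\mathcal I}$ are independent of $(w,w',\mathcal D')$. A function of $(\mathcal D',F_{\mathcal I})$ equals $s_{\mathcal I}$ w.h.p., because any known label fixes the global sign. By exchangeability of $w$ and $w'$, it also equals the labels given by $w'$ w.h.p. Hence
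$$\mathbb E\big(1-\angle(w,w')/\pi\big)^{|\mathcal I|}\to1.$$

So there is a positive sequence $\eta=\eta_M\to0$ with $\angle(w,w')\le\eta/M$ w.h.p. Note that $w'$ is a randomized function of the $N$ labelled samples.

### C.2 The prior concentrates on a locally sparse set

Let $\mathcal C$ be the set of $w\in(S_{M/\eta})^M$ such that
$$M/2\le|w|^2\le2M,\qquad\max_l|w_l|\le\sqrt M/10,\qquad\mathbb P\big(\angle(w,w')\le\eta/M\mid w\big)\ge0.9.$$
Lemma 5 and the finite second moment give $P(\mathcal C)\to1$.

For $v\in\mathbb R^M$ and $r>0$, let $\mathcal C(v,r)$ be the set of elements of $\mathcal C$ that differ from $v$ in at most one coordinate, by at most $r/\sqrt M$. We claim that for large $M$ and all $v,r$,
$$|\mathcal C(v,r)|\le e^{8\alpha r}.\tag4$$

Suppose $J=|\mathcal C(v,r)|\ge2$. Take distinct elements $w^1,w^2$, and let $d=w^2-w^1$. This vector has at most two nonzero entries, so $|d\cdot\bar w^1|\le|d|/5$. Also $|d|\ge\sqrt{\eta/M}$. Consequently
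$$\angle(w^1,w^2)\ge0.9\,|d|/\sqrt{2M}>2\eta/M.$$

Hence, if $w$ is drawn uniformly from $\mathcal C(v,r)$, the labelled samples identify it with probability at least $0.9$. Since $h(0.1)<\frac12\log2$, Fano's inequality gives $I(w;s\mid F)\ge0.4\log J$.

On the other hand, all elements lie within $\epsilon|w^1|$ of $w^1$, where $\epsilon=3r/M$. Lemma 6 gives $H(s_\mu\mid F_\mu)\le\epsilon$; this is trivial if $\epsilon\ge1$. Thus $I(w;s\mid F)\le3\alpha r$, which proves (4).

### C.3 Moving mass to heavier atoms

Put $r_0=1/(16\alpha)$ and fix $A\ge1/r_0$. Consider any $w\in\mathcal C$ with $\max_l\sigma(w_l)>A\sqrt M$. Choose such a coordinate and replace it by the atom that attains its slope. Call the result $v(w)$, and put $r(w)=\sqrt M\,|w-v(w)|>0$. By the definition of $\sigma$,
$$P(w)\le P(v(w))\,\min\big(1,e^{1-Ar(w)}\big).$$

By (4), each set $\mathcal C(v,r_0)$ has at most one element. So on $\{r(w)\le r_0\}$, the map $w\mapsto v(w)$ is injective and takes values outside $\mathcal C$. These $w$ have total mass at most $P(\mathcal C^c)=o(1)$.

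For $k\ge1$, the map is at most $e^{(k+1)/2}$-to-one on $\{kr_0<r(w)\le(k+1)r_0\}$. These $w$ have total mass at most $e^{(k+1)/2+1-Akr_0}$. Summing over $k$ gives, with an absolute constant $C$,
$$\limsup_M\ \mathbb P\big(\max_l\sigma(w_l)>A\sqrt M\big)\le Ce^{-Ar_0}.\tag5$$

If (S) fails, there are $b>0$ and $u_j\to\infty$ with $\mathbb P(\sigma(W)>u_j)\ge b/u_j^2$. Along $M_j=\lfloor u_j^2/A^2\rfloor$, the probability in (5) is at least $1-e^{-b/A^2}-o(1)$. This contradicts (5) for large $A$. ∎

## Appendix D. Analysis of the algorithm

We prove Proposition 4. The constants $C,\gamma>0$ below are absolute.

Put $c'=\min(c,1)$. First and second moments of the numbers of isolated edges of each type give, in probability,
$$\frac nN\to\frac{c'e^{-2c'}}2>\frac{c'}{15},\qquad \hat\theta:=\frac1n\sum_is_{\mu_i}s_{\nu_i}\to\theta .$$
So w.h.p.
$$\theta^2n\ge C_0\kappa M/15.\tag6$$

We condition on $w$, $s$ and the pairs. The rescaled features $\sqrt MF_\mu$ are then independent, and their components orthogonal to $w$ are standard Gaussian. Let $X\sim\mathcal N(0,I_M)$. An even function $f$ of a rescaled feature has mean $\mathbb Ef(X)$. An odd one has mean $s_\mu\,\mathbb E[f(X)\operatorname{sign}(w\cdot X)]$.

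### D.1 Initialization

We have $\mathbb E\Sigma=(\hat\theta/\theta)\bar w\bar w^\top$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|\Sigma-\mathbb E\Sigma\|\le C\sqrt{M/(\theta^2n)}$ w.h.p. By (6) and the Davis–Kahan theorem, w.h.p.
$$\min_\pm|\sqrt Mu_0\mp w|\le\epsilon_0\sqrt M/2.\tag7$$

If $P_w$ is symmetric, then $(-w,-s,F,G)$ has the same law as $(w,s,F,G)$. The events used below do not involve $u_0$, so they hold for both signs w.h.p. Either sign in (7) is then acceptable.

If $P_w$ is not symmetric, let $Q_r$ be the law of $rW+\sqrt{1-r^2}Z$. Its characteristic function is $\chi(r\tau)e^{-\tau^2/2}$, where $\chi(\tau)=e^{\tau^2/2}\,\mathbb Ee^{i\tau W}$.

The compact families $\{Q_r\}_{r\in[1/2,1]}$ and $\{Q_r\}_{r\in[-1,-1/2]}$ are disjoint. Indeed, a common element would give $\chi(\tau)=\chi(-a\tau)$ for some $0<a\le1$ and all $\tau$. The case $a=1$ means symmetry. If $a<1$, iteration gives $\chi\equiv1$, which also implies symmetry. By compactness, finitely many values of the characteristic function separate the two families with a positive margin.

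The conditional law of $u_0$ is invariant under rotations fixing $w$. With $r=u_0\cdot\bar w$, we can therefore write
$$\sqrt Mu_0=rw+\sqrt{1-r^2}\,\zeta+o_{\mathbb P}(\sqrt M),$$
where $\zeta$ is a standard Gaussian vector independent of $w$. So the empirical law of the entries of $\sqrt Mu_0$ is $o_{\mathbb P}(1)$-close to $Q_r$. Comparing the finitely many values above finds the sign of $r$ w.h.p.

In both cases we may assume that $\sqrt Mu_0$ is close to $+w$ in (7).

### D.2 The sets containing the iterates

Assume (2), and define
$$L_k=\kappa\epsilon_kM=t_k\epsilon_k^2M,\qquad D_k(v)=t_k|v-w|^2+\log\frac{P(w)}{P(v)},\qquad\mathcal N_k=\{v\in S^M:D_k(v)\le L_k\}.$$
These sets depend only on $w$. Factorizing over coordinates, (2) reads
$$\sum_{v\in S^M}e^{-D_k(v)+t_k|v-w|^2/2}\le e^{L_k}.\tag8$$

Since $1+2(z-1)\le z^2$, the same sum with an extra factor $2^{\|v-w\|_0}$ is at most $e^{2L_k}$. Therefore $|\mathcal N_k|\le e^{2L_k}$, and every $v\in\mathcal N_k$ satisfies
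$$|v-w|\le2\epsilon_k\sqrt M,\qquad\|v-w\|_0\le5L_k.\tag9$$

If $v'=\Pi_{t_k}(w+\xi)$ and $d=v'-w$, comparing $v'$ with $w$ in the minimization gives
$$D_k(v')+t_k|d|^2\le4t_k\,\xi\cdot d.\tag{10}$$
In particular $D_k(v')\le4t_k|\xi|^2$. By (7), $v^0\in\mathcal N_0$.

We next show that w.h.p., for all $k\ge1$ in the grid and all $v\in\mathcal N_{k-1}$,
$$\big|R-|w|\big|\le\epsilon_k\sqrt M/100.\tag{11}$$
Choose $a$ with $\mathbb E[W^2;|W|>a]<10^{-7}$. Then choose $k_1$ with $10\kappa a^2\epsilon_{k_1}<10^{-7}$.

For $k\le k_1$, (11) is the law of large numbers. For $k>k_1$, let $J$ be the support of $v-w$. By (9), w.h.p.
$$|w_J|^2\le a^2|J|+\sum_lw_l^2\,\mathbf 1\{|w_l|>a\}\le2\cdot10^{-7}M.$$
Hence
$$\big||v|-|w|\big|\le\frac{|v-w|}{|w|}\big(2|w_J|+|v-w|\big)\le5\epsilon_k\big(2|w_J|+4\epsilon_k\sqrt M\big)\le\frac{\epsilon_k\sqrt M}{100}.$$

### D.3 One refinement step

Fix $k\ge1$ and drop it from $\epsilon_k,t_k,L_k,D_k$. Fix $v\in\mathcal N_{k-1}$. Write $\bar w=\bar v\cos\phi+\hat e\sin\phi$, where $\hat e$ is a unit vector orthogonal to $v$. By (9), $\phi$ is acute and $\sin\phi\le5\epsilon$.

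Split $\xi=\tilde v-w$ into its part $\xi^\parallel$ in the plane of $\bar v$ and $\hat e$, and the remainder $\xi^\perp$.

**The part in the plane.** By (1), $\xi^\parallel=R(\bar v+g\hat e)-w$, where
$$g=\frac{\sqrt{\pi/2}}{\theta n}\sum_i\zeta_i,\qquad\zeta_i=\operatorname{sign}(v\cdot X_i')\,\mathbf 1\{|\bar v\cdot X_i|\le20\epsilon\}\,(\hat e\cdot X_i).$$
Each $\zeta_i$ is an odd function of $X_i'$ times an odd function of $X_i$. We use the identity
$$\mathbb E[Z'\operatorname{sign}(z\cos\phi+Z'\sin\phi)]=\sqrt{2/\pi}\,e^{-z^2\cot^2\phi/2}$$
and integrate over $|z|\le20\epsilon$. This gives
$$\mathbb Eg=\frac{\hat\theta}\theta\Big(1-\frac{2\phi}\pi\Big)\sin\phi\ \,\mathbb P\big(|Z|\sin\phi\le20\epsilon\big).$$
Since $\epsilon\le10^{-4}$ and $\mathbb P(|Z|>4)<10^{-4}$, we get $|\mathbb Eg-\sin\phi|\le\epsilon/100$.

Moreover, $\mathbb E|\zeta_i|^j\le16\epsilon\cdot j!/2$ for $j\ge2$. Bernstein's inequality and (6) give
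$$\mathbb P\big(|g-\mathbb Eg|>\epsilon/100\big)\le2e^{-\gamma\theta^2n\epsilon}\le2e^{-5L}.$$
We also have $1-\cos\phi\le\epsilon/100$ and $R\le2\sqrt M$. Outside the exceptional event, (11) then yields
$$|\xi^\parallel|\le0.07\,\epsilon\sqrt M\le\tfrac1{12}\sqrt{L/t}.$$

**The orthogonal part.** By the Chernoff bound, at most $32n\epsilon$ indicators in (1) are nonzero, except with probability $e^{-\gamma n\epsilon}\le e^{-5L}$. Condition on the components of the features in the plane. Then $\xi^\perp$ is a centered Gaussian vector. By (6), its variance in any unit direction is at most
$$\frac{\pi R^2}{2\theta^2n^2}\cdot32n\epsilon\le\frac1{144\,t}.$$

For $v'\in S^M$, put $d=v'-w$ and $z=D(v')+6L$. By (8), $z>0$ and $\sum_{v'}e^{-z}\le e^{-5L}$. So, except with probability $e^{-5L}$,
$$\xi^\perp\cdot d\le\tfrac1{12}|d|\sqrt{2z/t}\qquad\text{for all }v'\in S^M.$$

**Closing the induction.** On these events,
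$$4t\,\xi\cdot d\le\tfrac13\sqrt t\,|d|\big(\sqrt L+\sqrt{2z}\big)\le t|d|^2+\tfrac1{18}(L+2z).$$
Apply this to $v'=\Pi_t(\tilde v)$. By (10), $18D(v')\le13L+2D(v')$. Hence $v'\in\mathcal N_k$.

There are at most $e^{4L}$ choices of $v\in\mathcal N_{k-1}$. So step $k$ maps all of $\mathcal N_{k-1}$ into $\mathcal N_k$, except with probability $4e^{-L_k}$. The sum of these probabilities over the grid tends to zero, because the $L_k$ are geometric and at least $M/T\to\infty$.

### D.4 The output

The last index $k$ has $\epsilon_k\le2\kappa/T$. So (9) gives the bound on $|v-w|$.

Now condition on $w$ only. A fixed $v\in\mathcal N_k$ mislabels a binomial number of nodes, with mean $N\angle(v,w)/\pi\le1.25N\epsilon_k$. This number exceeds $8N\epsilon_k$ with probability at most $e^{-5N\epsilon_k}$. Since $N\ge\kappa M$, we have $|\mathcal N_k|\le e^{2N\epsilon_k}$. A union bound completes the proof. ∎

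## Appendix E. Proof of Theorem 1(b)

Take $\kappa=1+K$. It remains to choose $S$ and $T$, and to verify (2). All sums over $t$ run over the grid.

Let $f_t=\ell_t^S\mathbf 1_S$. Lemma 5 gives $\mathbb Ef_t(W)\le\kappa^2/(2t)$. By Chebyshev's inequality, (2) holds w.h.p. provided that
$$P_w(S^c)=o(1/M)\qquad\text{and}\qquad\sum_tt^2\,\mathbb Ef_t(W)^2=o(M).\tag{12}$$

### E.1 Without the slope condition

We may assume $\omega_N\le\log N$. Take
$$S=\{x:p(x)\ge M^{-4}\},\qquad T=\frac{16\kappa N}{\omega_N\log N}.$$
The first part of (12) follows from Lemma 5. Since $f_t\le4\log M$, the sum in (12) is $O(T\log M)=o(M)$. Proposition 4 gives $\mathrm{err}\le\omega_N\log N$ w.h.p.

### E.2 With the slope condition

By (S) and a diagonal argument, there is a sequence $1\le U=o(\sqrt M)$ with $\mathbb P(\sigma(W)>U)=o(1/M)$. Take
$$S=\{x:p(x)\ge M^{-4},\ \sigma(x)\le U\},\qquad T=M^{3/4}U^{1/2}=o(M).$$

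The set $S$ is $1/U$-separated, because the lighter of two atoms at distance $\delta$ has slope at least $1/\delta$. Also $4\kappa\sqrt M/T=o(1/U)$. So once (12) is proved, Proposition 4 forces $v=\pm w$, and recovery is exact.

The first part of (12) holds by construction. For the second, we must show that an atom rarely contributes at many scales. For $x\in S$, define
$$m_t(x)=\max_{y\in S}\Big[\log\frac{p(y)}{p(x)}-\frac{t(x-y)^2}4\Big].$$
Since $\log(p(y)/p(x))\le\sigma(x)|x-y|$, we have $0\le t\,m_t(x)\le\sigma(x)^2\le U^2$.

**Lemma 8.** *For $0<u\le U$, let $E_t=\{x\in S:t\,m_t(x)>u^2\}$. Then, with $C$ absolute,*
$$\sum_{t<4u^2}P_w(E_t)\le C\log(2U/u)\ \mathbb P(\sigma(W)>u/2).$$

*Proof.* Put $\Lambda=U/u$. Call $t$ *early* for $x\in E_t$ if $x$ lies in no $E_{t'}$ with $t'$ in the grid and $t'\le t/(8\Lambda^2)$. An atom has at most $1+\log_2(8\Lambda^2)$ early scales, and it has none unless $\sigma(x)>u$. So the early scales contribute at most the claimed amount.

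Suppose instead that $x\in E_t\cap E_{t'}$ with $t'\le t/(8\Lambda^2)$. Let $y$ attain $m_t(x)$, and let $z$ attain $m_{t'}(x)$. From
$$\frac{u^2}t+\frac{t(x-y)^2}4<\log\frac{p(y)}{p(x)}\le U|x-y|$$
we obtain
$$|x-y|\le\frac{4U}t\le\frac u{2t'},\qquad\log\frac{p(y)}{p(x)}\le\frac{4U^2}t\le\frac{u^2}{2t'}.$$
It follows that
$$\log\frac{p(z)}{p(y)}>\frac{u^2}{2t'}+\frac{t'(x-z)^2}4\ge\frac{u^2}{4t'}+\frac u2|x-z|\ge\frac u2|y-z|.$$
Thus $\sigma(y)>u/2$.

Put $q=u^2/t>1/4$. By separation, a given $y$ arises from at most $8U^2/t+1\le12\Lambda^2q$ atoms $x$. Each of them has $p(x)\le e^{-q}p(y)$ and $\sigma(x)>u$. So the atoms of $E_t$ for which $t$ is not early have mass at most
$$\min\big(1,12\Lambda^2qe^{-q}\big)\ \mathbb P(\sigma(W)>u/2).$$
The values of $q$ form a geometric sequence above $1/4$. The first factor therefore sums to $O(\log2\Lambda)$. ∎

For large $M$, the set $S$ is $M^{-1/2}$-separated. Hence, for $x\in S$,
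$$f_t(x)\le m_t(x)+\log\sum_{y\in S}e^{-t(x-y)^2/4}\le m_t(x)+a_t,\qquad a_t=\log\big(1+\sqrt{4\pi M/t}\big)\ge1.$$
Considering separately $m_t\le a_t$ and $m_t>a_t$ gives
$$f_t^2\le2a_tf_t+4m_t^2\,\mathbf 1\{m_t>1\}\quad\text{on }S.$$

The first term contributes at most $\kappa^2\sum_tta_t=O(T\log(M/T))=o(M)$ to (12).

For the second, put $V=\sqrt{tm_t}\le U$. We use $V^4\le5\int_{V/2}^Vu^3\,du$. When $m_t>1$, every $u$ in this range satisfies $t<4u^2$. By Lemma 8, the second term contributes at most
$$20C\int_0^Uu^3\log(2U/u)\ \mathbb P(\sigma(W)>u/2)\,du.$$
By (S), $u^2\,\mathbb P(\sigma(W)>u/2)$ is bounded. So the integral is $O(U^2)=o(M)$. This proves (12). ∎

## Appendix F. Examples

### F.1 Powers of two

Consider the prior of Section 3.3, for which $\mathbb P(|W|\le r)=O(r^\beta)$. Round $W+Z/\sqrt t$ to the nearest point of the support. The error is at most $2|Z|/\sqrt t$, and it vanishes unless $|W|\le4|Z|/\sqrt t$. Hence $\mathrm{mmse}(t)=O(t^{-1-\beta/2})$.

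For a lower bound, reveal $|W|$. The two atoms with $|W|\asymp t^{-1/2}$ have mass of order $t^{-\beta/2}$, and they are confused with probability bounded below. So
$$\mathrm{mmse}(t)\asymp t^{-1-\beta/2}\qquad(t\ge1),$$
and $K<\infty$ exactly when $\beta\ge2$.

For $|x|<a$, the slope is attained at $y=2x$ and equals $(1+\beta\log2)/|x|$. Thus $\mathbb P(\sigma(W)>u)\asymp u^{-\beta}$, and (S) holds exactly when $\beta>2$. Theorem 1 now gives the last two rows of the table. The case $\beta=2$ shows that $K<\infty$ does not imply (S).

Let $\beta<2$. In Theorem 1(a), take $t$ to be a large constant times $\alpha^{4/(2-\beta)}$. This gives $\Delta(\alpha)\gtrsim\alpha^{-(2+\beta)/(2-\beta)}$.

For the upper bound, Lemma 5 gives $\mathbb E\,\ell_t(W)\le C_\beta t^{-\beta/2}$. Take $\kappa=\alpha/\alpha_0$ and $S=\{x:p(x)\ge M^{-4}\}$. Define the constant $T$ by $C_\beta T^{1-\beta/2}=\kappa^2/2$. For large $\alpha$ we have $\kappa\ge1$ and $T\ge t_0$.

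Here $P_w(S^c)=O(M^{-4})$ and the grid does not depend on $M$. So (2) follows from the law of large numbers. Proposition 4 gives, w.h.p.,
$$\mathrm{err}/N\le16\kappa/T=O\big(\alpha^{-(2+\beta)/(2-\beta)}\big).$$

### F.2 The slope condition does not imply $K<\infty$

Let $\tau_J=\exp(4^J)$. For all $1\le j\le J$, place two atoms:

- a light atom at $J^2+j$, of mass $p_{J,j}=J^{-1/2}2^{-j}/\tau_J$;
- a heavy atom at distance $\sqrt{2^j/\tau_J}$ to its right, of mass $e^{2^j}p_{J,j}$.

Put the remaining mass at $0$. Rescaling to unit second moment affects neither condition.

Each light atom has $\ell_{\tau_J}\ge2^{j-1}$. Thus $\tau_J\,\mathbb E\,\ell_{\tau_J}(W)\ge\sqrt J/2$, and $K=\infty$ by Lemma 5.

The slope within a pair is at most $u_{J,j}=2\sqrt{2^j\tau_J}$. It is carried by an atom of mass $4J^{-1/2}u_{J,j}^{-2}$. The values $u_{J,j}$ grow at least geometrically in lexicographic order, so these slopes have tail $o(u^{-2})$. All other slopes are at most $2(1+\log(1/p(x)))$, which has a finite second moment. Hence (S) holds.

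## References

- E. Abbe, A. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.
- P. Awasthi, M.-F. Balcan and P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- E. Baum and Y.-D. Lyuu. The transition to perfect generalization in perceptrons. *Neural Computation*, 1991.
- M. Dreveton, F. Fernandes and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854, 2023.
- O. Duranthon and L. Zdeborová. Neural-prior stochastic block model. arXiv:2303.09995, 2023.
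- E. Gardner and B. Derrida. Three unfinished works on the optimal storage capacity of networks. *J. Phys. A*, 1989.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- G. Györgyi. First-order transition to perfect generalization in a neural network with binary synapses. *Phys. Rev. A*, 1990.
- D. Haussler, M. Kearns, H. S. Seung and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, 1996.
- S. Jalali and A. Maleki. New approach to Bayesian high-dimensional linear regression. *Information and Inference*, 2018.
- J. Ma, Y. Wu and Z. Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834, 2026.
- N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *FOCS*, 2022.
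- E. Mossel, J. Neeman and A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.*, 2016.
- C. Schülke. Statistical physics of linear and bilinear inference problems. arXiv:1607.00675, 2016.
- H. Sompolinsky, N. Tishby and H. S. Seung. Learning from examples in large neural networks. *Phys. Rev. Lett.*, 1990.
- Y. Wu and S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.
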